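\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Multiscale Optimal Control at Quadratic Growth]{Multiscale Stochastic Optimal Control at Quadratic Growth: A Nonlocal Limit and the Failure of Averaging}
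\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the singular limit of a finite-horizon slow-fast stochastic control problem with unbounded controls and a coercive, possibly non-convex cost of quadratic growth. The coefficients are Lipschitz, the fast equation is dissipative in mean square, and the data are asymptotically homogeneous in the fast state and the control. Both noises may be controlled, multiplicative and degenerate. The value functions converge, but not always to the value of the averaged problem. A control of size $\epsilon^{-1/2}$, applied for a time of order $\epsilon$, makes the slow state jump at finite cost. The limit is the largest subsolution of the averaged Hamilton-Jacobi-Bellman equation, with a relaxed terminal cost, that satisfies a Jensen inequality for these jumps. We give a necessary and sufficient condition on the data at infinity for this constraint to be always redundant. When the condition fails, no local equation characterises the limit. It holds when the slow state is scalar. It fails for a linear system with two slow variables and one fast variable, for which the averaged equation has a smooth solution that is not the limit.
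\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the optimal control of a slow process $X$ and a fast process $Y$ governed by
\begin{align*}
\begin{cases}
dX(s) = b(X,Y,u)\,ds + \sigma(X,Y,u)\,dW(s),\\
dY(s) = \frac{1}{\epsilon} f(X,Y,u)\,ds + \frac{1}{\sqrt{\epsilon}}\, g(X,Y,u)\,dW(s),\\
X(0)=x,\quad Y(0)=y.
\end{cases}
\end{align*}
The control $u$ is any square-integrable adapted process, and the cost has quadratic growth. We look for the limit of the value function $V^\epsilon$ as $\epsilon\to0$, and for a control problem in the slow variable alone that has this limit as its value.

The expected answer is the \textit{averaging principle}. One freezes the slow variable and solves an ergodic control problem for the fast one. Its value $\ov H$ is the effective Hamiltonian, and the limit should solve the Hamilton-Jacobi-Bellman (HJB) equation $\partial_t w=\ov H(x,Dw,D^2w)$, where $t$ is the length of the horizon. Forms of this principle were established by Kushner \cite{Kushner}, Alvarez and Bardi \cite{AB} and Borkar and Gaitsgory \cite{BG}, and in infinite dimensions by Guatteri and Tessitore \cite{GT} and \'{S}wi\k{e}ch \cite{Sw}. In these works the control has a bounded effect on the coefficients. Bardi and Kouhkouh \cite{BK} allow slow coefficients of linear growth and costs of quadratic growth in the fast variable. Their control set is compact, and their fast process is uncontrolled with non-degenerate additive noise.

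Unbounded controls and multiplicative noise occur together in the linear-quadratic problem. It was studied by Dragan, Mukaidani and Shi \cite{DMS} on an infinite horizon, and on a finite horizon by Goldys, Tessitore, Yang and Zhou \cite{GTYZ}, whose paper is our starting point. There the averaged equation takes the form of a coupled differential-algebraic Riccati equation. This suggests that averaging should remain valid for general costs of quadratic growth. We show that it does not, and we find the principle that replaces it.

The mechanism can be read off the partition of the Riccati solution used in \cite{GTYZ},
\[
2V^\epsilon=x\cdot P_{11}x+2\epsilon\, x\cdot P_{12}y+\epsilon\, y\cdot P_{22}y .
\]
A fast state of size $\epsilon^{-1/2}$ has a cost of order one. If the slow diffusion coefficient grows linearly in $(y,u)$, then an excursion of that size, lasting a time of order $\epsilon$, also moves $X$ by an amount of order one. During the excursion the slow variable cannot be frozen. We call the rescaled control $v$ that produces the excursion a \textit{pulse}. It has a cost $c(v)$, and it displaces the slow state by a centred random vector $\xi^v$. The effective Hamiltonian records only the covariance of $\xi^v$. That is enough when the value function is quadratic, but in general the whole law matters.

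We work with Lipschitz coefficients, a mean-square dissipative fast equation, a cost that is coercive in the control, and data that are asymptotically homogeneous in $(y,u)$; see Assumption \ref{main}. No ellipticity or convexity is assumed. There are three main results.

First, $V^\epsilon$ converges locally uniformly for $t>0$ to the value $V$ of a reduced problem which combines averaged dynamics with instantaneous pulses (Theorem \ref{thm:convergence}). Equivalently, $V$ is the largest viscosity subsolution of the averaged equation, with an explicit relaxed terminal cost, such that
\begin{equation}\label{jensenintro}
V(t,x)\le \E V(t,x+\xi^v)+c(v)\quad\text{for every pulse } v.
\end{equation}

Second, averaging is valid for all problems with given data at infinity if and only if \eqref{jensenintro} follows from its infinitesimal version, which is a pointwise condition on the Hessian (Theorem \ref{thm:criterion}). If it does not, then no local equation characterises the limit, so averaging cannot be repaired by changing the effective Hamiltonian. Averaging is valid when the slow state is scalar, when $\sigma$ is sublinear in $(y,u)$, and for affine dynamics with convex costs (Corollary \ref{cor:positive}).

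Third, averaging fails for a linear system from the class considered in \cite{GTYZ}, with two slow variables, one fast variable and one control (Theorem \ref{thm:example}). The running cost is $\frac12(y^2+u^2)+\Phi(x)$ with $\Phi$ smooth and Lipschitz, and there is no terminal cost. The averaged equation has the classical solution $t\Phi(x)$. This function is the limit under every constraint $|u|\le R$. At $x=0$, however, it exceeds the unconstrained limit by an amount that grows at least linearly in $t$.

To our knowledge these results are new, including the existence of the limit in this generality. Zhang \cite{Zhang} recently obtained jump limits for uncontrolled diffusions in an environment whose activity has infinite mean, so that ergodic averaging is not available. Here every averaged coefficient is finite, and the jumps are created by the optimiser.

The relation between \eqref{jensenintro} and its infinitesimal version resembles that between quasiconvexity and rank-one convexity \cite{Morrey,Sverak}. Our proof of non-locality adapts the localisation argument of Kristensen \cite{Kristensen}. We also use Nisio's semigroup construction \cite{Nisio}, half-relaxed limits \cite{BP}, Krylov's method of shaking the coefficients \cite{Krylov}, Khasminskii's time discretisation \cite{Khas}, and a special function of the kind used for Burkholder's inequalities \cite{Banuelos}. The main new step is Lemma \ref{lem:block}. It cuts an arbitrary control, at a suitably chosen stopping time, into an averaged part and a pulse. It is in the spirit of the separation of oscillation from concentration in \cite{FMP}.

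Section \ref{sec:formulation} states the problem and the basic estimates. Section \ref{sec:fast} introduces the two limiting forms of the fast equation, and Section \ref{sec:reduced} constructs the reduced problem. Convergence is proved in Section \ref{sec:convergence}. Section \ref{sec:equivalence} compares the reduced and averaged problems, and Section \ref{sec:example} contains the counterexample.

\section{Mathematical Formulation}\label{sec:formulation}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $M^*$ for the transpose, and $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and positive semi-definite matrices. We put $\jb{x}=(1+|x|^2)^{1/2}$. A function $F$ is \textit{of quadratic type} if
\[
|F(a)-F(a')|\le C(1+|a|+|a'|)\,|a-a'|.
\]

Let $W$ be a $d$-dimensional Brownian motion on its canonical space, with augmented filtration $(\mathcal F_s)$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. For $L\in[0,\infty]$, let $\A_L$ be the space of progressively measurable $\R^k$-valued processes with
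\[
\|u\|^2:=\E\int_0^L|u(s)|^2ds<\infty .
\]
We use the standard fact that, conditionally on the past of a bounded stopping time, the remainder of such a control is almost surely a control of the same kind for the shifted Brownian motion.

The letter $C$ denotes constants that depend only on the data, unless further dependence is indicated. The letter $K$ denotes constants that may also depend on a test function or another fixed object.

\subsection{Problem Formulation}

For $0<\epsilon\le1$, $x\in\R^{n_1}$, $y\in\R^{n_2}$ and $u\in\A_t$, consider
\begin{equation}\label{states}
\begin{cases}
dX = b(X,Y,u)\,ds+\sigma(X,Y,u)\,dW, & X(0)=x,\\
dY = \epsilon^{-1}f(X,Y,u)\,ds+\epsilon^{-1/2}g(X,Y,u)\,dW, & Y(0)=y.
\end{cases}
\end{equation}
The value function for a horizon of length $t\ge0$ is
\begin{equation}\label{value}
V^\epsilon(t,x,y)=\inf_{u\in\A_t}\E\Big[\int_0^t\ell(X,Y,u)\,ds+G(X(t))\Big].
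\end{equation}

\begin{assumption}\label{main}
The data satisfy the following conditions.
\begin{enumerate}
\item The functions $b,\sigma,f,g$ are Lipschitz in $(x,y,u)$.
\item There is $\gamma>0$ such that, for all $x,y,y',u$,
\[
2(y-y')\cdot\big(f(x,y,u)-f(x,y',u)\big)+|g(x,y,u)-g(x,y',u)|^2\le-\gamma|y-y'|^2 .
\]
\item The costs $\ell$ and $G$ are of quadratic type, $G$ is bounded below, and $\ell\ge c_0|u|^2-C$ for some $c_0>0$.
\item For all $(z,v)\in\R^{n_2}\times\R^k$, the following limits exist:
\[
(\sigma_\infty,f_\infty,g_\infty)(z,v)=\lim_{r\to\infty}\frac{(\sigma,f,g)(0,rz,rv)}{r},\qquad
\ell_\infty(z,v)=\lim_{r\to\infty}\frac{\ell(0,rz,rv)}{r^2}.
\]
\end{enumerate}
\end{assumption}

Assumption \ref{main} is in force throughout. We call the limits in (4) the \textit{recession functions}.

\begin{remark}
The problem of \cite{GTYZ} is a special case. Its $L^2$-stability hypothesis provides $S>0$ with $A_{22}^*S+SA_{22}+C_{22}^*SC_{22}<0$, and (2) then holds in the variable $S^{1/2}y$.
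\end{remark}

The functions $\sigma_\infty,f_\infty,g_\infty$ are Lipschitz and positively homogeneous of degree one, and $(f_\infty,g_\infty)$ satisfies (2). The function $\ell_\infty$ is positively homogeneous of degree two, with $\ell_\infty\ge c_0|v|^2$ and $|\ell_\infty(a)-\ell_\infty(a')|\le C(|a|+|a'|)|a-a'|$. By equicontinuity, the limits in (4) are uniform on the unit sphere. Hence, for every $\delta>0$,
\begin{equation}\label{recession}
\begin{split}
|(\sigma,f,g)(x,y,u)-(\sigma_\infty,f_\infty,g_\infty)(y,u)|&\le\delta(|y|+|u|)+C_\delta\jb{x},\\
|\ell(x,y,u)-\ell_\infty(y,u)|&\le\delta(|y|^2+|u|^2)+C_\delta\jb{x}^2 .
\end{split}
\end{equation}

In the stretched time $\tau=s/\epsilon$, with a rescaled Brownian motion, \eqref{states} becomes
\begin{equation}\label{stretched}
dX=\epsilon\, b(X,Y,u)\,d\tau+\sqrt\epsilon\,\sigma(X,Y,u)\,dW,\qquad dY=f(X,Y,u)\,d\tau+g(X,Y,u)\,dW,
\end{equation}
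and the running cost becomes $\epsilon\int\ell\,d\tau$. We keep the same letters for the rescaled processes.

\begin{lemma}\label{lem:stability}
Let $\theta\le\theta'$ be bounded stopping times of a filtration for which $W$ is a Brownian motion. Suppose that on $[\theta,\theta']$
\begin{align*}
dY&=f(X,Y,u)\,d\tau+g(X,Y,u)\,dW,\\
dY'&=[f(X',Y',u)+e_1]\,d\tau+[g(X',Y',u)+e_2]\,dW,
\end{align*}
with square-integrable initial values and adapted square-integrable inputs $X,X',u$ and $e=(e_1,e_2)$. Then $\Delta=Y-Y'$ and $Y$ satisfy
\begin{align}
\E|\Delta(\theta')|^2+\frac\gamma2\E\int_\theta^{\theta'}|\Delta|^2d\tau&\le\E|\Delta(\theta)|^2+C\E\int_\theta^{\theta'}\big(|X-X'|^2+|e|^2\big)d\tau,\label{stab1}\\
\E|Y(\theta')|^2+\frac\gamma2\E\int_\theta^{\theta'}|Y|^2d\tau&\le\E|Y(\theta)|^2+C\E\int_\theta^{\theta'}\big(\jb{X}^2+|u|^2\big)d\tau.\label{stab2}
\end{align}
Moreover, $\E\sup_{[\theta,\theta']}|Y|^2$ is at most $C$ times the right-hand side of \eqref{stab2}. If $X=X'$ and $e=0$ on $[0,\tau]$, then $\|\Delta(\tau)\|_2\le e^{-\gamma\tau/2}\|\Delta(0)\|_2$. The same statements hold for $(f_\infty,g_\infty)$, with the terms containing $X$ omitted.
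\end{lemma}

\begin{proof}
By Assumption \ref{main}-(1),(2) and Young's inequality, the drift of $|\Delta|^2$ is at most $-\frac\gamma2|\Delta|^2+C(|X-X'|^2+|e|^2)$. It is at most $-\gamma|\Delta|^2$ when $X=X'$ and $e=0$. Taking $y'=0$ in (2) shows that the drift of $|Y|^2$ is at most $-\frac\gamma2|Y|^2+C(\jb X^2+|u|^2)$. It\^o's formula gives every claim except the one on the supremum. For that one, the Burkholder-Davis-Gundy (BDG) inequality bounds the martingale term by $\frac12\E\sup|Y|^2+C\E\int|g|^2d\tau$, and we apply \eqref{stab2}.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $t\le T$. The solution of \eqref{states} satisfies
\begin{equation}\label{apriori}
\E\sup_{s\le t}\jb{X(s)}^2+\E\int_0^t|Y|^2ds\le C_T\big(\jb x^2+\epsilon|y|^2+\|u\|^2\big).
\end{equation}
We have $-C_T\le V^\epsilon\le C_T(\jb x^2+\epsilon|y|^2)$, and the infimum in \eqref{value} may be restricted to $\|u\|^2\le C_T(\jb x^2+\epsilon|y|^2)$. The functions $(x,z)\mapsto V^\epsilon(t,x,z/\sqrt\epsilon)$ are of quadratic type, uniformly in $\epsilon$ and $t\le T$. Finally, for every $u\in\A_h$,
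\begin{equation}\label{dpp}
V^\epsilon(t+h,x,y)\le\E\Big[\int_0^h\ell(X,Y,u)\,ds+V^\epsilon(t,X(h),Y(h))\Big].
\end{equation}
\end{lemma}

\begin{proof}
In the original time, \eqref{stab2} bounds $\E\int_0^s|Y|^2$ by $C\epsilon|y|^2+C\E\int_0^s(\jb X^2+|u|^2)$. Insert this in the usual estimate for $X$ and apply Gronwall's inequality to obtain \eqref{apriori}. In the same way, \eqref{stab1} shows that two solutions with the same control satisfy
\[
\E\sup_{s\le t}|X-X'|^2+\E\int_0^t|Y-Y'|^2ds\le C_T\big(|x-x'|^2+\epsilon|y-y'|^2\big).
\]
The bounds on $V^\epsilon$ and on $\|u\|$ follow from the choice $u=0$ and from coercivity. The quadratic type estimate then follows from the Cauchy-Schwarz inequality. For \eqref{dpp}, partition the state space into countably many small Borel sets, and after time $h$ use one nearly optimal control on each of them.
\end{proof}

\section{Singular perturbation of the fast equation}\label{sec:fast}

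The fast equation has two limiting forms. One describes controls of order one, and the other describes controls of order $\epsilon^{-1/2}$.

\subsection{Regimes}

A \textit{regime} is a pair $\alpha=(L,u)$ with $1\le L<\infty$ and $u\in\A_L$. We put $|\alpha|^2=\|u\|^2/L$, and we write $0$ for the regime $(1,0)$. Extend $W$ to a two-sided Brownian motion. Extend $u$ to $\R$ by applying the same functional to the increments of $W$ on each interval $[jL,(j+1)L)$. For fixed $x$, consider the frozen equation
\begin{equation}\label{frozen}
dY=f(x,Y,u)\,d\tau+g(x,Y,u)\,dW .
\end{equation}
By the exponential contraction in Lemma \ref{lem:stability}, the solutions started from $0$ at time $-jL$ converge in $L^2$ as $j\to\infty$. Call the limit $Y^{x,\alpha}$. The joint law of $(Y^{x,\alpha},Y^{x',\alpha},u)$ is invariant under the shift by $L$. Define
\[
(\ov b,\ov a,\ov\ell)(x,\alpha)=\frac1L\,\E\int_0^L(b,\sigma\sigma^*,\ell)(x,Y^{x,\alpha},u)\,d\tau,\qquad\ov\sigma=\ov a^{1/2}.
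\]

\begin{lemma}\label{lem:regime}
Put $m=\jb x+|\alpha|$. Uniformly in $\alpha$, the functions $\ov b$ and $\ov\sigma$ are Lipschitz in $x$, and
\[
|\ov b|+|\ov\sigma|\le Cm,\qquad -C\le\ov\ell\le Cm^2,\qquad|\ov\ell(x,\alpha)-\ov\ell(x',\alpha)|\le C(m+|x-x'|)|x-x'| .
\]
If $\widetilde Y$ solves \eqref{frozen} on $[0,L]$ with $\widetilde Y(0)=y$, then
\begin{equation}\label{periodic}
\E\int_0^L|\widetilde Y-Y^{x,\alpha}|^2d\tau\le C\big(|y|^2+\E|\widetilde Y(L)|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Over one period the boundary terms in \eqref{stab1} and \eqref{stab2} cancel. Thus
\[
\E\int_0^L|Y^{x,\alpha}|^2d\tau\le CLm^2,\qquad\E\int_0^L|Y^{x,\alpha}-Y^{x',\alpha}|^2d\tau\le CL|x-x'|^2 .
\]
This gives all the bounds on the coefficients except the Lipschitz property of $\ov\sigma$. For that, write $\ov a=S_x^*S_x$, where $S_x$ maps $p\in\R^{n_1}$ to $L^{-1/2}\sigma(x,Y^{x,\alpha},u)^*p\in L^2(\Omega\times[0,L])$. The map $x\mapsto S_x$ is Lipschitz in the Hilbert-Schmidt norm. The Araki-Yamagami inequality \cite{AY} states that
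\[
\|(S^*S)^{1/2}-(S'^*S')^{1/2}\|_{\rm HS}\le\sqrt2\,\|S-S'\|_{\rm HS},
\]
and the claim follows.

Periodicity and contraction give
\[
\|Y^{x,\alpha}(0)\|_2=\|Y^{x,\alpha}(L)\|_2\le\|\widetilde Y(L)\|_2+e^{-\gamma/2}\big(\|Y^{x,\alpha}(0)\|_2+|y|\big).
\]
Hence $\|Y^{x,\alpha}(0)\|_2\le C(|y|+\|\widetilde Y(L)\|_2)$, and \eqref{periodic} follows from \eqref{stab1}.
\end{proof}

For $p\in\R^{n_1}$ and $P\in\mathbb S^{n_1}$, set
\begin{gather*}
H(x,y,u,p,P)=b\cdot p+\tfrac12\tr(\sigma\sigma^*P)+\ell,\qquad H^\alpha(x,p,P)=\ov b\cdot p+\tfrac12\tr(\ov aP)+\ov\ell,\\
\ov H(x,p,P)=\inf_\alpha H^\alpha(x,p,P)\in[-\infty,\infty).
\end{gather*}

\begin{remark}
This is the usual effective Hamiltonian. Suppose that the cell problem
\[
\inf_u\big\{f\cdot D\chi+\tfrac12\tr(gg^*D^2\chi)+H\big\}=\lambda
\]
has a $C^2$ solution $\chi(y)$ with bounded Hessian, and a Lipschitz minimising feedback under which $Y$ is bounded in $L^2$. It\^o's formula over one period gives $\lambda\le H^\alpha$. Running the feedback on $[0,L]$ gives, by \eqref{periodic}, a regime with $H^\alpha=\lambda+O(L^{-1/2})$. Hence $\lambda=\ov H$.
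\end{remark}

\subsection{Pulses}

A \textit{pulse} is a control $v\in\A_\infty$. Let $Z^v$ solve
\[
dZ=f_\infty(Z,v)\,d\tau+g_\infty(Z,v)\,dW,\qquad Z(0)=0,
\]
and put
\[
\xi^v_L=\int_0^L\sigma_\infty(Z^v,v)\,dW,\qquad c_L(v)=\E\int_0^L\ell_\infty(Z^v,v)\,d\tau,\qquad\xi^v=\xi^v_\infty,\qquad c(v)=c_\infty(v).
\]
By \eqref{stab2}, we have $\E\int_0^\infty|Z^v|^2d\tau\le C\|v\|^2$ and $\|Z^v(L)\|_2\to0$ as $L\to\infty$. Consequently, for $r\ge0$,
\begin{equation}\label{pulsebounds}
\E\xi^v=0,\quad\E|\xi^v|^2\le C\|v\|^2,\quad c_0\|v\|^2\le c(v)\le C\|v\|^2,\quad\xi^{rv}=r\xi^v,\quad c(rv)=r^2c(v).
\end{equation}
A Borel function $\varphi$ of at most quadratic growth is \textit{pulse-convex} if
\[
\varphi(x)\le\E\varphi(x+\xi^v)+c(v)\qquad\text{for all }x\in\R^{n_1},\ v\in\A_\infty .
\]
A quadratic function is pulse-convex exactly when its Hessian lies in
\[
\cK=\{P\in\mathbb S^{n_1}:\cQ_P(v)\ge0\text{ for all }v\in\A_\infty\},\qquad\cQ_P(v):=\tfrac12\E[\xi^v\cdot P\xi^v]+c(v).
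\]
The set $\cK$ is closed and convex, it satisfies $\cK+\mathbb S^{n_1}_+\subset\cK$, and it contains a neighbourhood of $0$.

A pulse applied at the very end of the horizon need not run to completion. This leads to the \textit{relaxed terminal cost}
\begin{equation}\label{Ghat}
\widehat G(x)=\inf\big\{\E G(x+\xi^v_L)+c_L(v):L<\infty,\ v\in\A_L\big\}.
\end{equation}
It is bounded below, and $\widehat G\le G$. The infimum may be restricted to $\|v\|\le C\jb x$, so $\widehat G$ is of quadratic type. If $G$ is convex or $\sigma_\infty=0$, then $\widehat G=G$.

\begin{lemma}\label{lem:pulse}
Let $X$ be an adapted square-integrable process, let $u\in\A_L$ with $L<\infty$, and let $Y$ solve the second equation of \eqref{stretched}. Let $\theta\le L$ be a stopping time, $v=u\mathbf 1_{[\theta,L)}$ and $Z=Z^v$. For every $\beta>0$,
\begin{multline*}
\E|Y(L)-Z(L)|^2+\E\int_\theta^L\Big(|\sigma(X,Y,u)-\sigma_\infty(Z,u)|^2+|\ell(X,Y,u)-\ell_\infty(Z,u)|\Big)d\tau\\
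\le\beta\|v\|^2+C_\beta\Big(\E|Y(\theta)|^2+\E\int_\theta^L\jb X^2d\tau\Big).
\end{multline*}
\end{lemma}

\begin{proof}
Denote the last bracket by $\mathcal S$. By \eqref{stab2}, $\E\int_\theta^L(|Y|^2+|Z|^2)d\tau\le C(\|v\|^2+\mathcal S)$. By \eqref{recession}, $Y$ solves the equation for $Z$ up to errors $|e|\le\delta(|Y|+|u|)+C_\delta\jb X$. Since $Z(\theta)=0$, \eqref{stab1} gives
\[
\E|Y(L)-Z(L)|^2+\E\int_\theta^L|Y-Z|^2d\tau\le C\delta^2\|v\|^2+C_\delta\mathcal S .
\]
Now use \eqref{recession} again, the Lipschitz property of $\sigma_\infty$, and
\[
|\ell_\infty(Y,u)-\ell_\infty(Z,u)|\le\delta(|Y|^2+|Z|^2+|u|^2)+C\delta^{-1}|Y-Z|^2 .
\]
The left-hand side of the assertion is then at most $C\delta\|v\|^2+C_\delta\mathcal S$ for every $\delta\le1$.
\end{proof}

The next lemma shows that regimes of large amplitude reproduce the covariance and the cost of any pulse.

\begin{lemma}\label{lem:large}
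Fix $x,p,P$ and $v\in\A_\infty$, and let $\alpha_{L,r}=(L,rv|_{[0,L]})$. Then
\[
\lim_{L\to\infty}\limsup_{r\to\infty}\big|Lr^{-2}H^{\alpha_{L,r}}(x,p,P)-\cQ_P(v)\big|=0 .
\]
In particular, $\ov H(x,p,P)=-\infty$ for $P\notin\cK$.
\end{lemma}

\begin{proof}
Let $\widetilde Y$ solve \eqref{frozen} with control $rv$ and $\widetilde Y(0)=0$. Apply Lemma \ref{lem:pulse} with $\theta=0$ and $X\equiv x$, and divide by $r^2$. The contribution of $b\cdot p$ is $O(r)$ before this division. So, as $r\to\infty$, we have $r^{-1}\widetilde Y(L)\to Z^v(L)$ in $L^2$ and
\[
r^{-2}\,\E\int_0^LH(x,\widetilde Y,rv,p,P)\,d\tau\to\tfrac12\E[\xi^v_L\cdot P\xi^v_L]+c_L(v).
\]
By \eqref{periodic}, replacing $\widetilde Y$ with $Y^{x,\alpha_{L,r}}$ changes the left-hand side by at most $K\|Z^v(L)\|_2+o(1)$, with $K$ independent of $L$. Let $L\to\infty$.
\end{proof}

\section{Well-posedness of the reduced problem}\label{sec:reduced}

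For a regime $\alpha$ and an $n_1$-dimensional Brownian motion $\ov W$, let $\ov X$ solve
\[
d\ov X=\ov b(\ov X,\alpha)\,ds+\ov\sigma(\ov X,\alpha)\,d\ov W,\qquad\ov X(0)=x .
\]
Define the monotone operators
\begin{gather*}
S^\alpha_h\varphi(x)=\E\Big[\int_0^h\ov\ell(\ov X,\alpha)\,ds+\varphi(\ov X(h))\Big],\qquad S_h\varphi=\inf_\alpha S^\alpha_h\varphi,\\
\cM\varphi(x)=\inf_{v\in\A_\infty}\big\{\E\varphi(x+\xi^v)+c(v)\big\}.
\end{gather*}
In the \textit{averaged problem}, the controller observes the state at finitely many times and selects a regime at each of them. In the \textit{reduced problem}, the controller may also apply a pulse at each of these times. The respective value functions are
\begin{equation}\label{reducedvalue}
\ov V(t,\cdot)=\inf\,S_{h_1}\cdots S_{h_N}\widehat G,\qquad V(t,\cdot)=\inf\,\cM S_{h_1}\cdots\cM S_{h_N}\widehat G .
\end{equation}
Here $t>0$, and the infima are over all $N\geq 1$ and $h_i\ge0$ with $h_1+\dots+h_N=t$ and $h_N>0$. We put $\ov V(0,\cdot)=V(0,\cdot)=\widehat G$. Since $\cM\varphi\le\varphi$, we have $V\le\ov V$.

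Let $\mathcal U$ be the class of upper semicontinuous functions $w$ on $[0,\infty)\times\R^{n_1}$ such that $w(0,\cdot)\le\widehat G$ and, for each $T$, $-K_T\le w\le K_T\jb x^2$ for $t\le T$. A \textit{subsolution} is a function $w\in\mathcal U$ that satisfies
\begin{equation}\label{hjb}
\partial_tw\le\ov H(x,Dw,D^2w)\quad\text{in }(0,\infty)\times\R^{n_1}
\end{equation}
in the viscosity sense. We call it pulse-convex if $w(t,\cdot)$ is pulse-convex for every $t>0$.

\begin{lemma}\label{lem:viscosity}
A function $w\in\mathcal U$ is a subsolution if and only if
\begin{equation}\label{submean}
w(t+h,\cdot)\le S^\alpha_hw(t,\cdot)\qquad\text{for all }t,h\ge0\text{ and all regimes }\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Let a smooth $\varphi$ touch $w$ from above at a point. After a cut-off in $x$, we may assume that $\varphi\ge w$ for all $x$ and all nearby times, and that $\varphi=K\jb x^2$ for large $x$. Then \eqref{submean} and It\^o's formula give $\partial_t\varphi\le H^\alpha(x,D\varphi,D^2\varphi)$ at that point, for every $\alpha$.

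Conversely, fix $\alpha$ and $t$. The linear equation $\partial_tw=H^\alpha(x,Dw,D^2w)$ has Lipschitz drift and diffusion coefficients and a locally Lipschitz source of quadratic growth. For such an equation, with continuous initial data of quadratic growth, an upper semicontinuous viscosity subsolution of quadratic growth lies below any viscosity solution of quadratic growth \cite[Theorem 2.1]{DL}. Take continuous $\varphi_j\downarrow w(t,\cdot)$ of quadratic growth. Comparison with the solution $(h,x)\mapsto S^\alpha_h\varphi_j(x)$ gives $w(t+h,\cdot)\le S_h^\alpha\varphi_j$. Let $j\to\infty$.
\end{proof}

\begin{theorem}\label{thm:wellposed}
Suppose that Assumption \ref{main} holds. Then $\ov V$ is the largest subsolution, and $V$ is the largest pulse-convex subsolution.
\end{theorem}

\begin{proof}
We treat $V$; for $\ov V$, omit $\cM$. For $\pi=(h_1,\dots,h_N)$ with sum one and $h_N>0$, put $V_\pi(t,\cdot)=\cM S_{th_1}\cdots\cM S_{th_N}\widehat G$. Then $-C(1+t)\le V_\pi\le S^0_t\widehat G$. The random variable $\ov X(h)$ is $L^2$-continuous in $(h,x)$. Fatou's lemma and induction on $N$ therefore show that $V_\pi$ is jointly upper semicontinuous. So is $V$ for $t>0$. At $t=0$ this follows from $V\le S^0_t\widehat G$. Thus $V\in\mathcal U$.

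Since $\cM\varphi\le\varphi$ and $S_hS_{h'}\le S_{h+h'}$, splitting an entry of $\pi$ does not increase $V_\pi$. Hence the family $(V_\pi)$ is directed downwards. Fix $t>0$. By upper semicontinuity and the Lindel\"of property, there is a sequence with $V_{\pi_j}(t,\cdot)\downarrow V(t,\cdot)$. The definition of $V$ gives
\[
V(t+h,\cdot)\le S_h^\alpha V_{\pi_j}(t,\cdot),\qquad V(t,x)\le\E V_{\pi_j}(t,x+\xi^v)+c(v).
\]
By monotone convergence, $V$ is pulse-convex and satisfies \eqref{submean}, which is immediate for $t=0$.

If $w$ is a pulse-convex subsolution, we iterate $w(t+h,\cdot)\le S_hw(t,\cdot)$ and $w(t,\cdot)\le\cM w(t,\cdot)$ to obtain $w\le V$.
\end{proof}

\begin{remark}\label{rem:local}
The last step is local in time. If $w(0,\cdot)\le\widehat G$ and \eqref{submean} holds for $t+h\le T$, then $w\le\ov V$ on $[0,T]$. If in addition $w(t,\cdot)$ is pulse-convex for $0<t\le T$, then $w\le V$ on $[0,T]$.
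\end{remark}

We next approximate subsolutions by smooth functions. Fix $T>0$ and $\eta>0$. An \textit{$\eta$-subsolution} is a smooth function $\phi$ on $[0,2T]\times\R^{n_1}$, bounded below, such that $\phi(0,x)\le\widehat G(x)+\eta\jb x^2$ and
\begin{gather}
|\partial_t^iD^j\phi|\le K\jb x^{2-j},\qquad i\le2,\ j\le3,\label{derivatives}\\
-\partial_t\phi+H^\alpha(x,D\phi,D^2\phi)\ge-\eta\big(\jb x^2+|\alpha|^2\big)\qquad\text{for all }\alpha.\label{etasub}
\end{gather}
We call it \textit{$\eta$-pulse-convex} if
\begin{equation}\label{etapulse}
\E\phi(t,x+\xi^v)+c(v)\ge\phi(t,x)-\eta\|v\|^2\qquad\text{for all }t,x,v.
\end{equation}

\begin{lemma}\label{lem:smooth}
For every subsolution $w$ and all $T,\eta>0$, there is an $\eta$-subsolution $\phi$ with $\phi(T,x)\ge w(T,x)-\eta\jb x^2$. If $w$ is pulse-convex, then $\phi$ is $\eta$-pulse-convex. If $w(t,\cdot)$ is convex for every $t>0$, then $\phi$ is convex in $x$.
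\end{lemma}

\begin{proof}
In this proof $C$ may depend on $T$ and on the bounds for $w$. For small $\delta>0$, a constant $\kappa$ chosen below, and $t\le3T$, put
\[
\psi(t,x)=\sup\big\{w(\lambda t,x')-\delta^{-1}e^{\kappa t}|x-x'|^2:x'\in\R^{n_1},\ 1-\delta\le\lambda\le1\big\}.
\]
This function is upper semicontinuous, and $-C\le\psi\le C\jb x^2$. For an $n_1\times(n_1+1)$ matrix $M$ with $|M|\le\delta$, let
\[
\Theta x=x+M\begin{pmatrix}x\\1\end{pmatrix},\qquad\psi_M(t,x)=\psi(t,\Theta x).
\]
Note that $|\Theta x-x|\le\delta\jb x$.

Fix $\alpha,x,x',\lambda$. Let $X'$ start from $x'$, have coefficients $\lambda\ov b$ and $\sqrt\lambda\,\ov\sigma$, and be driven by the same Brownian motion as $\ov X$. By \eqref{submean} and a time change,
\[
w(\lambda(t+h),x')\le\E\Big[\int_0^h\lambda\ov\ell(X',\alpha)\,ds+w(\lambda t,X'(h))\Big].
\]
Put $\Delta=\Theta\ov X-X'$ and $m=\jb{\ov X}+|\alpha|$. By Lemma \ref{lem:regime}, the drift and diffusion coefficients of $\Delta$ are bounded by $C(|\Delta|+\delta m)$. So there is $C_1$, depending only on the data, with
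\[
\frac d{ds}\E|\Delta|^2\le C_1\E\big[|\Delta|^2+\delta^2m^2\big],\qquad|\lambda\ov\ell(X',\alpha)-\ov\ell(\ov X,\alpha)|\le C_1\big(\delta^{-1}|\Delta|^2+\delta m^2\big).
\]
Take $\kappa=2C_1$. Differentiating $e^{\kappa(t+h-s)}\E|\Delta(s)|^2$, we obtain
\[
\frac{e^{\kappa t}}\delta\E|\Delta(h)|^2+\E\int_0^h|\lambda\ov\ell(X',\alpha)-\ov\ell(\ov X,\alpha)|\,ds\le\frac{e^{\kappa(t+h)}}\delta|\Delta(0)|^2+C\delta\,\E\int_0^hm^2ds .
\]
Combine this with the inequality for $w$ and take the supremum over $(x',\lambda)$. This gives
\begin{equation}\label{shake1}
\psi_M(t+h,x)\le S_h^\alpha\psi_M(t,\cdot)(x)+C\delta\,\E\int_0^hm^2ds .
\end{equation}

Since $\Theta$ is affine and $\E\xi^v=0$,
\[
\E|\Theta(x+\xi^v)-(x'+\xi^v)|^2\le|\Theta x-x'|^2+\delta^2\E|\xi^v|^2 .
\]
If $w$ is pulse-convex, it follows that for $t>0$
\begin{equation}\label{shake2}
\psi_M(t,x)\le\E\psi_M(t,x+\xi^v)+c(v)+C\delta\|v\|^2 .
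\end{equation}
If $w$ is convex in $x$ for $t>0$, then so is $\psi_M$. This is seen by taking $x-x'$ as the variable in the supremum.

Let $0<s<\delta T$. Then $w(\lambda s,x')\le S^0_{\lambda s}\widehat G(x')\le\widehat G(x')+C\sqrt\delta\jb{x'}^2$. As $\widehat G$ is of quadratic type, this yields the first inequality in
\begin{equation}\label{shake3}
\psi_M(s,x)\le\widehat G(x)+C\sqrt\delta\jb x^2,\qquad\psi_M(T+s,x)\ge w(T,x)-C\delta\jb x^2 .
\end{equation}
The second follows from the choice $x'=x$, $\lambda=T/(T+s)$.

Let $\nu$ be a smooth probability density with compact support in $(0,\delta T)$. Let $\mu$ be a smooth probability density supported in $\{|M|\le\delta\}$ that depends only on $|M|$. Define
\[
\phi(t,x)=\iint\psi_M(t+s,x)\,\nu(s)\mu(M)\,ds\,dM .
\]
By rotation invariance, $\Theta x-x$ is distributed as $\jb x$ times the first column of $M$. That column has a smooth, compactly supported density $\mu_1$. Thus
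\[
\phi(t,x)=\iint\psi(s,x')\,\nu(s-t)\,\jb x^{-n_1}\mu_1\Big(\frac{x'-x}{\jb x}\Big)\,ds\,dx' .
\]
Each $x$-derivative of this kernel gains a factor $\jb x^{-1}$, which proves \eqref{derivatives}. Now average \eqref{shake1}--\eqref{shake3}. In the averaged form of \eqref{shake1}, divide by $h$ and let $h\to0$. All the required inequalities follow once $C\sqrt\delta\le\eta$.
\end{proof}

\section{Convergence of the value function}\label{sec:convergence}

For a function $\phi$ satisfying \eqref{derivatives}, put
\[
F(t,x,y,u)=-\partial_t\phi(t,x)+H(x,y,u,D\phi(t,x),D^2\phi(t,x)).
\]
With $m=\jb x+|y|+|u|$ and $|x'-x|\le\jb x/2$, Assumption \ref{main} gives
\begin{equation}\label{Fbounds}
\begin{split}
|F(t,x,y,u)|&\le Km^2,\\
|F(t,x,y',u)-F(t,x,y,u)|&\le K(m+|y'|)\,|y'-y|,\\
|F(t',x',y,u)-F(t,x,y,u)|&\le K\big(|t'-t|+|x'-x|/\jb x\big)m^2 .
\end{split}
\end{equation}
We begin with the upper bound.

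\begin{lemma}\label{lem:upper}
Let $w(t,x)=\limsup_{\epsilon\to0,\,t'\to t}V^\epsilon(t',x,0)$ for $t>0$, and let $w(0,\cdot)=\widehat G$. Then $w$ is a pulse-convex subsolution. In particular, $w\le V$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:apriori}, $w$ has the required growth, is of quadratic type in $x$, and is upper semicontinuous for $t>0$.

\textit{Step 1: pulses.} Fix $v\in\A_\infty$ and $L<\infty$. Run \eqref{stretched} from $(x,0)$ with the control $\epsilon^{-1/2}v$ on $[0,L]$. In the original time this control has norm at most $\|v\|$. By \eqref{apriori}, $\E\sup\jb X^2$ is bounded and $\E|\epsilon\int_0^Lb\,d\tau|^2\le K\epsilon L$. Multiply the estimate of Lemma \ref{lem:pulse} by $\epsilon$, and let $\epsilon\to0$ and then $\beta\to0$. We obtain
\[
(X(L),\sqrt\epsilon\,Y(L))\to(x+\xi^v_L,Z^v(L))\ \text{ in }L^2,\qquad\epsilon\,\E\int_0^L\ell\,d\tau\to c_L(v).
\]
For $t>0$, Lemma \ref{lem:apriori} and Fatou's lemma now give
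\[
w(t,x)\le c_L(v)+\E w(t,x+\xi^v_L)+K\|Z^v(L)\|_2,
\]
with $K$ independent of $L$. Letting $L\to\infty$ proves pulse-convexity.

The same convergence shows that $\limsup_\epsilon V^\epsilon(\epsilon L,x,0)\le c_L(v)+\E G(x+\xi_L^v)$. Under the zero control, the solution of \eqref{states} from $(x,0)$ satisfies
\[
\E|X(s)-x|^2+\epsilon\E|Y(s)|^2+\E\int_0^s|Y|^2\le Cs\jb x^2,\qquad s\le1 .
\]
Thus \eqref{dpp} gives $V^\epsilon(t,x,0)\le V^\epsilon(\epsilon L,x,0)+C\sqrt t\jb x^2$ for $\epsilon L\le t\le1$. Hence $w(t,x)\le\widehat G(x)+C\sqrt t\jb x^2$ for $t<1$, and $w\in\mathcal U$.

\textit{Step 2: regimes.} Let $\phi$ touch $w$ from above at $(t,x)$, where $t>0$. Modify $\phi$ as in Lemma \ref{lem:viscosity}, with a constant $K$ that exceeds the growth constant of $V^\epsilon$. Choose $\epsilon\to0$ and $t_\epsilon\to t$ with $V^\epsilon(t_\epsilon,x,0)\to w(t,x)$. For small fixed $h$, equicontinuity gives $V^\epsilon(t_\epsilon-h,\cdot,0)\le\phi(t-h,\cdot)+o(1)$ uniformly on $\R^{n_1}$.

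Fix a regime $\alpha$ of period $L$, and let $\epsilon L\le h$. Use its periodic control in \eqref{stretched}, starting from $(x,0)$. Return to the original time and put $\widehat Y(s)=Y^{x,\alpha}(s/\epsilon)$. Lemmas \ref{lem:stability} and \ref{lem:apriori} give
\begin{gather*}
\sup_{s\le h}\E|X(s)-x|^2+\E\int_0^h\big(|Y|^2+|\widehat Y|^2+|u|^2\big)ds\le Kh,\\
\E\int_0^h|Y-\widehat Y|^2ds\le K(\epsilon+h^2).
\end{gather*}
Applying \eqref{stab2} on $[s,h]$ and averaging over $s\in[h-\sqrt\epsilon,h]$ shows that $\epsilon\E|Y(h)|^2\to0$. So \eqref{dpp} and It\^o's formula imply
\[
0\le\limsup_{\epsilon\to0}\frac1h\,\E\int_0^hF(t-s,X,Y,u)\,ds .
\]
By \eqref{Fbounds}, replacing $Y$ with $\widehat Y$ changes the right-hand side by $O(\sqrt h)$. Furthermore,
\[
|F(t-s,X,\widehat Y,u)-F(t,x,\widehat Y,u)|\le K\big[(s+|X-x|)\wedge1\big]\big(1+|\widehat Y|^2+|u|^2\big)+K|X-x|^2 .
\]
By periodicity, $|\widehat Y|^2+|u|^2$ is uniformly integrable under $h^{-1}ds\otimes\PP$ for $\epsilon L\le h$. The mean of this last error therefore tends to zero with $h$, uniformly in such $\epsilon$. Finally, as $\epsilon\to0$,
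\[
\frac1h\,\E\int_0^hF(t,x,\widehat Y,u)\,ds\to-\partial_t\phi(t,x)+H^\alpha(x,D\phi(t,x),D^2\phi(t,x)).
\]
This quantity is thus non-negative for every $\alpha$, which is \eqref{hjb}.
\end{proof}

The lower bound must cover controls that are merely bounded in $L^2$. They may oscillate and concentrate at all amplitudes at once. The next lemma treats one block of time. Its proof finds a level that the state rarely reaches. Until the state reaches that level, the control is compared with a regime. Afterwards, it is compared with a pulse.

\begin{lemma}\label{lem:block}
Let $\phi$ be an $\eta$-pulse-convex $\eta$-subsolution and let $\beta>0$. There are constants $K_\beta,\rho_\beta>0$ with the following property. Let $L\ge1$, $t\le2T$ and $\epsilon L\le\min(\rho_\beta,t)$. Then, for all $x,y$ and $u\in\A_L$, the solution of \eqref{stretched} satisfies
\[
\frac1\epsilon\E\big[\phi(t-\epsilon L,X(L))-\phi(t,x)\big]+\E\int_0^L\ell(X,Y,u)\,d\tau\ge-(\eta+\beta)\cE-K_\beta\big(|y|^2+\E|Y(L)|^2\big),
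\]
where $\cE=L\jb x^2+|y|^2+\|u\|^2$.
\end{lemma}

\begin{proof}
Let $N\ge2$ be an integer, to be chosen at the end, and assume that $\epsilon L\le2^{-N}N^{-2}$. The constants $C$ and $K$ below do not depend on $N,L,\epsilon,t,x,y$ or $u$.

\textit{Step 1: choice of the level.} Consider the continuous increasing process
\[
A(\tau)=\sup_{s\le\tau}\big(|Y(s)-y|^2+\epsilon^{-1}|X(s)-x|^2\big).
\]
Since $\epsilon L\le1$, Lemmas \ref{lem:stability} and \ref{lem:apriori} and Doob's inequality give
\begin{equation}\label{energy}
\E A(L)+\E\int_0^L\big(\jb X^2+|Y|^2+|u|^2\big)d\tau\le C\cE .
\end{equation}
Put $\Lambda_j=2^jL\jb x^2$. Then $\sum_{j=1}^N\Lambda_j\mathbf 1_{\{A(L)\ge\Lambda_j\}}\le2A(L)$. So one of these $N$ levels, which we call $\Lambda$, satisfies
\[
\Lambda\,\PP(A(L)\ge\Lambda)\le C\cE/N .
\]
Define
\[
\theta=\inf\{\tau:A(\tau)\ge\Lambda\}\wedge L,\qquad B=\{\theta<L\},\qquad\cR=|y|^2+\E|Y(L)|^2+\cE/N .
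\]
Note that $\cR\le C\cE$. On $[0,\theta]$ we have $|Y-y|^2\le\Lambda$ and $|X-x|\le\sqrt{\epsilon\Lambda}\le\jb x/N$. Moreover,
\begin{equation}\label{neck}
L\jb x^2\PP(B)+\E|Y(\theta)|^2+\E\int_\theta^L\jb X^2d\tau\le C\cR .
\end{equation}
Indeed, the first term is at most $\Lambda\PP(B)$. The second is at most $\E|Y(L)|^2+2|y|^2+2\Lambda\PP(B)$. The third is at most $2L\jb x^2\PP(B)+2\epsilon L\,\E A(L)$.

Write the left-hand side of the assertion as $I_1+I_2$, where $I_1$ and $I_2$ are the contributions of $[0,\theta]$ and $[\theta,L]$.

\textit{Step 2: before $\theta$.} By It\^o's formula, \eqref{Fbounds} and \eqref{energy},
\[
I_1=\E\int_0^\theta F(t-\epsilon\tau,X,Y,u)\,d\tau\ge\E\int_0^\theta F(t,x,Y,u)\,d\tau-K\cE/N .
\]
Let $\widetilde u=u\mathbf 1_{[0,\theta)}$ and $\alpha=(L,\widetilde u)$. Let $\widetilde Y$ solve \eqref{frozen} with control $\widetilde u$ and $\widetilde Y(0)=y$. By \eqref{stab1} on $[0,\theta]$,
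\[
\E|Y(\theta)-\widetilde Y(\theta)|^2+\E\int_0^\theta|Y-\widetilde Y|^2d\tau\le CL\jb x^2/N^2\le C\cR .
\]
The control $\widetilde u$ vanishes after $\theta$. Hence \eqref{stab2} and \eqref{neck} give $\E|\widetilde Y(L)|^2+\E\int_\theta^L|\widetilde Y|^2d\tau\le C\cR$. Together with \eqref{periodic}, this yields
\[
\E\int_0^\theta|Y-Y^{x,\alpha}|^2d\tau+\E\int_\theta^L\big(\jb x^2+|Y^{x,\alpha}|^2\big)d\tau\le C\cR .
\]
Using \eqref{Fbounds}, the Cauchy-Schwarz inequality and then \eqref{etasub}, we obtain
\begin{equation}\label{I1}
\begin{split}
I_1&\ge\E\int_0^LF(t,x,Y^{x,\alpha},\widetilde u)\,d\tau-K\sqrt{\cE\cR}\\
&\ge-\eta\big(L\jb x^2+\|\widetilde u\|^2\big)-K\sqrt{\cE\cR}.
\end{split}
\end{equation}

\textit{Step 3: after $\theta$.} Let $\varphi=\phi(t-\epsilon L,\cdot)$, $v=u\mathbf 1_{[\theta,L)}$ and
\[
\zeta=\frac{X(L)-X(\theta)}{\sqrt\epsilon}=\sqrt\epsilon\int_\theta^Lb\,d\tau+\int_\theta^L\sigma\,dW .
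\]
Since $|\phi(t-\epsilon\theta,X(\theta))-\varphi(X(\theta))|\le K\epsilon L\jb x^2\mathbf 1_B$, we have
\begin{equation}\label{I2a}
I_2\ge\frac1\epsilon\E\big[\varphi(X(\theta)+\sqrt\epsilon\,\zeta)-\varphi(X(\theta))\big]+\E\int_\theta^L\ell\,d\tau-K\cR .
\end{equation}
The process $Z^v$ vanishes up to $\theta$. We may therefore apply \eqref{etapulse}, conditionally on $\mathcal F_\theta$, to the pulse $\sqrt\epsilon\,v(\theta+\cdot)$. By homogeneity,
\begin{equation}\label{I2b}
\frac1\epsilon\E\big[\varphi(X(\theta)+\sqrt\epsilon\,\xi^v)-\varphi(X(\theta))\big]+c(v)\ge-\eta\|v\|^2 .
\end{equation}
We claim that, for every $\delta\in(0,1)$,
\begin{equation}\label{I2c}
\E|\zeta-\xi^v|^2+\Big|c(v)-\E\int_\theta^L\ell\,d\tau\Big|\le C\delta\cE+C_\delta\cR .
\end{equation}
The drift in $\zeta$ contributes at most $C\epsilon L\cE\le C\cR$. The other terms on $[\theta,L]$ are controlled by Lemma \ref{lem:pulse} and \eqref{neck}. The interval $[L,\infty)$ contributes at most
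\[
C\,\E\int_L^\infty|Z^v|^2d\tau\le C\E|Y(L)|^2+C\E|Y(L)-Z^v(L)|^2,
\]
and Lemma \ref{lem:pulse} applies to the last term as well. This proves \eqref{I2c}.

Since $D^2\varphi$ is bounded,
\[
\big|\varphi(X(\theta)+\sqrt\epsilon\zeta)-\varphi(X(\theta)+\sqrt\epsilon\xi^v)-\sqrt\epsilon\,D\varphi(X(\theta))\cdot(\zeta-\xi^v)\big|\le K\epsilon\big(|\zeta|+|\xi^v|\big)|\zeta-\xi^v| .
\]
The stochastic integrals have conditional mean zero given $\mathcal F_\theta$. So the expectation of the linear term has absolute value
\[
\epsilon\Big|\E\Big[D\varphi(X(\theta))\cdot\int_\theta^Lb\,d\tau\Big]\Big|\le K\epsilon\sqrt{L\jb x^2\PP(B)}\,\sqrt{\cE}\le K\epsilon\sqrt{\cE\cR}.
\]
Also $\E|\zeta|^2+\E|\xi^v|^2\le C\cE$. Combining these bounds with \eqref{I2a}--\eqref{I2c} and Young's inequality gives
\[
I_2\ge-\eta\|v\|^2-K\sqrt\delta\,\cE-K_\delta\cR .
\]
Add \eqref{I1} and use $\|\widetilde u\|^2+\|v\|^2=\|u\|^2$. We get
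\[
I_1+I_2\ge-\eta\cE-K\sqrt\delta\,\cE-K_\delta\cR .
\]
Choose $\delta$ with $K\sqrt\delta\le\beta/2$, and then $N$ with $K_\delta/N\le\beta/2$. The lemma holds with $\rho_\beta=2^{-N}N^{-2}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\phi$ be an $\eta$-pulse-convex $\eta$-subsolution on $[0,2T]\times\R^{n_1}$, and let $(t_\epsilon,x_\epsilon)\to(T,x)$. Then
\[
\liminf_{\epsilon\to0}V^\epsilon(t_\epsilon,x_\epsilon,0)\ge\phi(T,x)-C_{T,x}\,\eta,
\]
where $C_{T,x}$ does not depend on $\phi$ or $\eta$.
\end{lemma}

\begin{proof}
Here $C$ may depend on $T$ and $x$. We work with \eqref{stretched} on $[0,\tau_*]$, where $\tau_*=t_\epsilon/\epsilon$. By Lemma \ref{lem:apriori}, it suffices to consider controls for which
\[
\E\sup\jb X^2+\epsilon\,\E\int_0^{\tau_*}\big(|Y|^2+|u|^2\big)d\tau\le C .
\]
Put $L=\epsilon^{-1/2}$, $n=\lfloor\tau_*/(2L)\rfloor$ and $\tau_0=0$. For $1\le i\le n$, let $\tau_i$ minimise $\E|Y(\tau)|^2$ over $[(2i-1)L,2iL]$. Then
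\begin{equation}\label{grid}
L\le\tau_i-\tau_{i-1}\le3L,\qquad0\le\tau_*-\tau_n\le3L,\qquad\epsilon\sum_{i=0}^n\E|Y(\tau_i)|^2\le C\sqrt\epsilon .
\end{equation}
Fix $\beta\in(0,1)$. For small $\epsilon$, apply Lemma \ref{lem:block} on each $[\tau_{i-1},\tau_i]$, conditionally on $\mathcal F_{\tau_{i-1}}$. Multiply by $\epsilon$, take expectations and sum. This gives
\[
\E\Big[\phi(t_\epsilon-\epsilon\tau_n,X(\tau_n))+\epsilon\int_0^{\tau_n}\ell\,d\tau\Big]\ge\phi(t_\epsilon,x_\epsilon)-C(\eta+\beta)-CK_\beta\sqrt\epsilon .
\]
Since $t_\epsilon-\epsilon\tau_n\le3\sqrt\epsilon$, the first term has expectation at most $\E\widehat G(X(\tau_n))+C\eta+K\sqrt\epsilon$.

On the last interval, put $v=\sqrt\epsilon\,u\mathbf 1_{[\tau_n,\tau_*)}$. By \eqref{Ghat}, applied conditionally,
\[
\E\widehat G(X(\tau_n))\le\E G\big(X(\tau_n)+\xi^v_{\tau_*}\big)+c_{\tau_*}(v).
\]
Lemma \ref{lem:pulse} with $\theta=\tau_n$, together with \eqref{grid}, gives
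\[
\E\big|X(\tau_*)-X(\tau_n)-\xi^v_{\tau_*}\big|^2+\Big|c_{\tau_*}(v)-\epsilon\,\E\int_{\tau_n}^{\tau_*}\ell\,d\tau\Big|\le C\beta+C_\beta\sqrt\epsilon .
\]
As $G$ is of quadratic type, the total cost is at least $\phi(T,x)-C\eta-C\sqrt\beta-o(1)$, uniformly in the control. Let $\epsilon\to0$ and then $\beta\to0$.
\end{proof}

We can now prove the limit theorem.

\begin{theorem}\label{thm:convergence}
Suppose that Assumption \ref{main} holds. Then
\[
\lim_{\epsilon\to0}V^\epsilon(t,x,y)=V(t,x)
\]
uniformly on compact subsets of $(0,\infty)\times\R^{n_1}\times\R^{n_2}$, where $V$ is the value function \eqref{reducedvalue} of the reduced problem. The function $V$ is continuous for $t>0$. It is the largest $w\in\mathcal U$ such that, for $t>0$,
\[
\begin{cases}
\partial_tw\le\ov H(x,Dw,D^2w)&\text{in the viscosity sense},\\
w(t,x)\le\E w(t,x+\xi^v)+c(v)&\text{for every }v\in\A_\infty .
\end{cases}
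\]
\end{theorem}

\begin{proof}
Let $\epsilon\to0$ along a sequence, and let $(t_\epsilon,x_\epsilon,y_\epsilon)\to(T,x,y)$ with $T>0$. By Lemma \ref{lem:apriori}, we may replace $y_\epsilon$ with $0$. Lemma \ref{lem:upper} gives $\limsup V^\epsilon(t_\epsilon,x_\epsilon,0)\le V(T,x)$.

By Theorem \ref{thm:wellposed}, $V$ is a pulse-convex subsolution. Apply Lemma \ref{lem:smooth} to $V$, use Lemma \ref{lem:lower}, and let $\eta\to0$. This gives $\liminf V^\epsilon(t_\epsilon,x_\epsilon,0)\ge V(T,x)$.

Convergence along all such sequences implies that $V$ is continuous for $t>0$ and that the convergence is locally uniform. The characterisation is Theorem \ref{thm:wellposed}.
\end{proof}

\begin{remark}
We do not claim a rate of convergence. The rate $O(\epsilon)$ stated in the 2020 preprint \cite{GTYZ} does not hold in general, even in the linear-quadratic case. Take scalar states with $b=0$, $\sigma=g=x$, $f=-y$, $\ell=\frac12(x^2+xy+y^2+u^2)$ and $G=0$. Starting from $(1,0)$, we have
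\[
\E X^2=e^s,\qquad\E XY=\frac{\sqrt\epsilon\,(e^s-e^{-s/\epsilon})}{1+\epsilon},\qquad\E Y^2=\frac{e^s-e^{-2s/\epsilon}}{2+\epsilon}.
\]
Hence $V^\epsilon(t,1,0)=(\frac34+\frac12\sqrt\epsilon)(e^t-1)+O(\epsilon)$. Our proofs do not use the results of \cite{GTYZ}.
\end{remark}

\section{Equivalence to the averaged problem}\label{sec:equivalence}

In view of Theorem \ref{thm:convergence}, the averaging principle is the statement that $V=\ov V$. We compare it with the following condition, which involves only the recession functions.

\medskip
\noindent\textbf{Condition (J).} \textit{Every smooth function $\Phi$ on $\R^{n_1}$ that is bounded below, has bounded Hessian, and satisfies $D^2\Phi(x)\in\cK$ for all $x$, is pulse-convex.}
\medskip

Let $\Phi$ be of quadratic type and bounded below. The \textit{model problem} with cost $\Phi$ has the data
\[
b=0,\qquad(\sigma,f,g)=(\sigma_\infty,f_\infty,g_\infty),\qquad\ell=\ell_\infty(y,u)+\Phi(x),\qquad G=0 .
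\]
It satisfies Assumption \ref{main} with the same recession functions, and $\widehat G=0$. Denote its reduced and averaged values by $V_\Phi$ and $\ov V_\Phi$. Under the regime $0$ the slow state does not move, so
\begin{equation}\label{trivial}
V_\Phi(t,x)\le\ov V_\Phi(t,x)\le t\Phi(x).
\end{equation}

\begin{lemma}\label{lem:model}
In the model problem, $\ov H(x,p,P)=\Phi(x)$ for $P\in\cK$. Suppose that $\Phi$ is smooth with bounded Hessian, and that $TD^2\Phi(x)\in\cK$ for all $x$. Then, on $[0,T]\times\R^{n_1}$, the function $t\Phi$ is a classical solution of $\partial_tw=\ov H(x,Dw,D^2w)$ and equals $\ov V_\Phi$.
\end{lemma}

\begin{proof}
We have $H^0=\Phi(x)$. Given $\alpha=(L,u)$, let the pulse $v_j$ follow $\alpha$ for $j$ periods and vanish afterwards. By Lemma \ref{lem:stability}, both $\E\int_0^{jL}|Z^{v_j}-Y^{x,\alpha}|^2d\tau$ and $\E\int_{jL}^\infty|Z^{v_j}|^2d\tau$ are bounded in $j$. Hence
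\[
H^\alpha(x,p,P)-\Phi(x)=\lim_{j\to\infty}\frac{\cQ_P(v_j)}{jL},
\]
which is non-negative for $P\in\cK$. This proves the first claim. Since $\cK$ is convex and contains $0$, the function $t\Phi$ is then a classical solution for $t\le T$. It satisfies \eqref{submean} there by It\^o's formula. Remark \ref{rem:local} and \eqref{trivial} finish the proof.
\end{proof}

\begin{theorem}\label{thm:criterion}
Suppose that Assumption \ref{main} holds.
\begin{enumerate}
\item If Condition (J) holds, then $V=\ov V$.
\item If Condition (J) fails, there is a smooth $\Phi$, bounded below and with bounded Hessian, whose model problem has the following properties.
\begin{enumerate}
\item For $t\le1$, the function $\ov V_\Phi=t\Phi$ is a classical solution of the averaged equation, and its Hessian lies in the interior of $\cK$.
\item There is $T_*\in(0,1)$ such that $V_\Phi(t,\cdot)=t\Phi$ for $t\le T_*$, while $V_\Phi(t,\cdot)\ne t\Phi$ for $T_*<t\le1$.
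\item Every $x_0$ has a neighbourhood on which $\Phi$ coincides with a function $\Psi$, of quadratic type and bounded below, such that $V_\Psi=t\Psi$ on $[0,1]\times\R^{n_1}$.
\end{enumerate}
\end{enumerate}
In particular, averaging is valid for all problems with the given recession functions if and only if Condition (J) holds.
\end{theorem}

\begin{proof}
(1) Fix $T$ and $\eta$, and let $\phi$ be obtained from $\ov V$ by Lemma \ref{lem:smooth}. In \eqref{etasub}, take $\alpha=\alpha_{L,r}$ and multiply by $Lr^{-2}$. Lemma \ref{lem:large} gives
\[
\cQ_{D^2\phi(t,x)}(v)\ge-\eta\|v\|^2\ge-(\eta/c_0)\,c(v).
\]
So the Hessian of $(1+\eta/c_0)^{-1}\phi(t,\cdot)$ lies in $\cK$ everywhere. By (J), this function is pulse-convex. By \eqref{pulsebounds}, $\phi$ is therefore $C\eta$-pulse-convex. Lemma \ref{lem:lower} and Theorem \ref{thm:convergence} give $V(T,x)\ge\ov V(T,x)-C_{T,x}\eta$. Let $\eta\to0$.

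(2) Take a function that violates (J) and multiply it by a constant slightly smaller than one. The resulting $\Phi$ still violates (J). Its Hessian lies in the interior of $\cK$, because $\cK$ is convex and has $0$ as an interior point. Lemma \ref{lem:model} gives (a).

The set of $t\ge0$ for which $t\Phi$ is pulse-convex is a closed interval $[0,T_*]$, and $T_*<1$. We have $T_*>0$ because
\[
\E\Phi(x+\xi^v)-\Phi(x)\ge-K\E|\xi^v|^2\ge-Kc(v).
\]
For $t\le T_*$, Remark \ref{rem:local} and \eqref{trivial} give $V_\Phi=t\Phi$. For $t>T_*$, the function $V_\Phi(t,\cdot)$ is pulse-convex and $t\Phi$ is not. This proves (b).

For (c), let $Q$ be the second-order Taylor polynomial of $\Phi$ at $x_0$. Choose $\delta>0$ such that $P:=D^2\Phi(x_0)-\delta I\in\cK$. Let $\chi$ be smooth, compactly supported and equal to one near $0$, and set
\[
\Psi_0(x)=Q(x)+\chi\Big(\frac{x-x_0}r\Big)\big(\Phi(x)-Q(x)\big).
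\]
The Hessian of the second term tends to zero uniformly as $r\to0$. For small $r$ we thus have $D^2\Psi_0\ge P$ everywhere. Hence $D^2\Psi_0\in\cK$, and Taylor's formula shows that $\Psi_0$ is pulse-convex.

Put $\Psi=\max\{\Psi_0,\Phi(x_0)-1\}$. It is of quadratic type, bounded below and pulse-convex, and it equals $\Phi$ near $x_0$. Consider the model problem with cost $\Psi$. By Lemma \ref{lem:model} and It\^o's formula, both $t\Psi_0$ and $t(\Phi(x_0)-1)$ satisfy \eqref{submean} on $[0,1]$. So does their maximum $t\Psi$. Remark \ref{rem:local} and \eqref{trivial} give $V_\Psi=t\Psi$ for $t\le1$.
\end{proof}

\begin{remark}
Part (2c) is the precise sense in which the limit is nonlocal. Consider any equation or inequality whose validity at a point depends only on the germs of the data and of the unknown at that point. Suppose that it is satisfied by the limits of all model problems. By (2c), it is then satisfied by $t\Phi$ for the cost $\Phi$, on $(0,1)\times\R^{n_1}$. The function $t\Phi$ has the correct initial value and growth, and it is different from $V_\Phi$ and dominates it. So the limit is neither the unique nor the largest solution of any such local relation.
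\end{remark}

\begin{corollary}\label{cor:positive}
Suppose that Assumption \ref{main} holds. Then $V=\ov V$ in each of the following cases:
\begin{enumerate}
\item $n_1=1$;
\item $\sigma_\infty=0$;
\item $b,\sigma,f,g$ are affine and $\ell,G$ are convex.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (1), let $\Phi$ be as in (J). The number $P=\inf\Phi''$ lies in the closed set $\cK$, and Taylor's formula gives $\E\Phi(x+\xi^v)-\Phi(x)+c(v)\ge\cQ_P(v)\ge0$. In case (2), $\xi^v=0$. So (J) holds in both cases.

In case (3), the cost is jointly convex in $(x,u)$. Hence $V^\epsilon(t,\cdot,0)$ is convex, and so is $V(t,\cdot)$. Let $\phi$ be an $\eta$-subsolution obtained from $\ov V$ by Lemma \ref{lem:smooth}. Its Hessian is bounded, so there is $s\in(0,1)$ such that $s\phi(t,\cdot)$ is pulse-convex for all $t$. Let $\phi'$ be a convex $s\eta$-subsolution obtained from $V$ by the same lemma. Then $(1-s)\phi'+s\phi$ is pulse-convex by Jensen's inequality. It is a $2s\eta$-subsolution, because $H^\alpha$ is affine in $(p,P)$. Lemma \ref{lem:lower} yields
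\[
V(T,x)\ge(1-s)V(T,x)+s\ov V(T,x)-C_{T,x}\,s\eta .
\]
Divide by $s$ and let $\eta\to0$.
\end{proof}

Case (3) contains the problem of \cite{GTYZ}. It identifies the limit there as the value of the averaged control problem.

\section{Failure of averaging for a linear system}\label{sec:example}

Let $n_1=2$ and $n_2=k=d=1$. Fix $\varsigma$ with $0<\varsigma^2<2$, and consider
\begin{equation}\label{example}
\begin{cases}
dX_1=Y\,dW,\qquad dX_2=u\,dW,\\
dY=\dfrac1\epsilon(u-Y)\,ds+\dfrac\varsigma{\sqrt\epsilon}\,Y\,dW,\\
\ell=\frac12(y^2+u^2)+\Phi(x),\qquad G=0 .
\end{cases}
\end{equation}
This is a model problem with $\gamma=2-\varsigma^2$. Its pulses are described by
\[
dZ=(v-Z)\,d\tau+\varsigma Z\,dW,\qquad\xi^v=\Big(\int_0^\infty Z\,dW,\ \int_0^\infty v\,dW\Big).
\]
Put
\[
q=1+\frac2{\varsigma^2}>2,\qquad K_0=1+\frac4{\gamma^2},\qquad\Gamma=\{\Sigma\in\mathbb S^2_+:\tr\Sigma\le K_0\Sigma_{22}\}.
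\]
The idea is as follows. Mean-square stability bounds the variance of $\xi^v_1$ by a multiple of that of $\xi_2^v$. For the continuous martingales of the averaged problem, this bound extends to $q$-th moments. For pulses it does not, because the fast equation is not exponentially stable in $L^q$.

\begin{lemma}\label{lem:moments}
For every pulse, $\E[\xi^v(\xi^v)^*]\in\Gamma$. There are pulses $v_N$ with $\xi^{v_N}\in L^q$ such that $\E|\xi_2^{v_N}|^q$ is bounded and $\E|\xi_1^{v_N}|^q\to\infty$.
\end{lemma}

\begin{proof}
It\^o's formula gives $\gamma\E\int_0^\infty Z^2d\tau=2\E\int_0^\infty Zv\,d\tau$. Hence $\E\int_0^\infty Z^2d\tau\le4\gamma^{-2}\|v\|^2$, which is the first claim.

Let $v_N=1$ on $[0,1)$, $v_N=0$ on $[1,N+1)$ and $v_N=-Z$ afterwards. The variable $Z(1)$ is not identically zero and has moments of all orders. On $[1,N+1]$, the process $Z/Z(1)$ is a geometric Brownian motion. Since $-q+\frac12q(q-1)\varsigma^2=0$, we have $\|Z(\tau)\|_q=\|Z(1)\|_q$ there. For $\tau\ge N+1$, we have $\|Z(\tau)\|_q=e^{-(\tau-N-1)}\|Z(1)\|_q$.

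The BDG and Minkowski inequalities give $\xi_1^{v_N}\in L^q$ and
\[
\|\xi_2^{v_N}\|_q^2\le C\int_0^\infty\|v_N(\tau)\|_q^2\,d\tau\le C .
\]
The BDG and Doob inequalities, together with $q>2$, also give
\[
C\,\E|\xi_1^{v_N}|^q\ge\E\Big(\int_0^\infty Z^2d\tau\Big)^{q/2}\ge\sum_{j=1}^N\E\Big(\int_j^{j+1}Z^2d\tau\Big)^{q/2}.
\]
The $j$-th summand is a fixed positive multiple of $\E|Z(j)|^q=\E|Z(1)|^q$. So the sum is proportional to $N$.
\end{proof}

\begin{lemma}\label{lem:cost}
There are a pulse $v$ and a function $\Phi\in C^\infty(\R^2)$, bounded below and with bounded first and second derivatives, such that
\[
\tr(\Sigma D^2\Phi(x))\ge0\quad\text{for all }x\in\R^2,\ \Sigma\in\Gamma,\qquad\Phi(0)=0,\qquad\E\Phi(\xi^v)=-1 .
\]
\end{lemma}

\begin{proof}
Call a $C^2$ function \textit{admissible} if it satisfies the stated inequality for the Hessian. Consider
\[
\varphi_0(x)=-|x_1|^q+a_1x_2^2|x|^{q-2}+a_2|x_2|^q,\qquad a_1=q(q-1)K_0 .
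\]
This function is $C^2$ and homogeneous of degree $q$. To check admissibility, it suffices to take $|x|=1$ and $\Sigma$ in the compact set $\Gamma\cap\{\Sigma_{22}=1\}$. There $\tr(\Sigma D^2|x_1|^q)\le a_1$. The quantity $\tr(\Sigma D^2(x_2^2|x|^{q-2}))$ is bounded and equals $2$ when $x_2=0$. So it is at least $1$ when $|x_2|\le\delta$, for some $\delta>0$. Finally, $\tr(\Sigma D^2|x_2|^q)=q(q-1)|x_2|^{q-2}$ is non-negative, and is bounded away from zero when $|x_2|\ge\delta$. Thus $\varphi_0$ is admissible for large $a_2$.

Young's inequality gives $\varphi_0\le-\frac12|x_1|^q+K|x_2|^q$. By Lemma \ref{lem:moments}, there is a pulse $v$ with $\xi^v\in L^q$ and $\E\varphi_0(\xi^v)<0$.

It remains to reduce the growth. Let $\chi$ be smooth, equal to one on $\{|x|\le1\}$ and supported in $\{|x|\le2\}$. Let $\omega$ be smooth and convex on $[0,\infty)$, with $\omega=0$ on $[0,\frac12]$, $\omega''>0$ on $[\frac34,2]$ and $\omega''=0$ on $[3,\infty)$. Then $\omega(|x|)$ is convex, and its Hessian is positive definite on $\{1\le|x|\le2\}$. So, for large $a_3$,
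\[
\varphi_1(x)=\chi(x)\varphi_0(x)+a_3\,\omega(|x|)
\]
is admissible. It is bounded below and has bounded first and second derivatives. It equals $\varphi_0$ near $0$ and satisfies $|\varphi_1|\le K|x|^q$.

The admissible functions $\varphi_R(x)=R^q\varphi_1(x/R)$ converge pointwise to $\varphi_0$ and are dominated by $K|x|^q$. Hence $\E\varphi_R(\xi^v)<0=\varphi_R(0)$ for some $R$. Mollification preserves admissibility and approximates $\varphi_R$ uniformly. Take a sufficiently close mollification, subtract its value at $0$, and multiply by a suitable positive constant.
\end{proof}

\begin{theorem}\label{thm:example}
Let $0<\varsigma^2<2$, and let $\Phi$ and $v$ be as in Lemma \ref{lem:cost}. Problem \eqref{example} has the following properties.
\begin{enumerate}
\item For all $t\ge0$, the averaged value is $\ov V(t,x)=t\Phi(x)$, and it is a classical solution of the averaged equation.
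\item For every $R>0$, the value functions under the constraint $|u|\le R$ converge to $t\Phi(x)$ as $\epsilon\to0$.
\item Without the constraint, for every $y$ and every $t>c(v)$,
\[
\lim_{\epsilon\to0}V^\epsilon(t,0,y)\le c(v)-t<0=\ov V(t,0).
\]
\end{enumerate}
In particular, Condition (J) fails, and the conclusions of Theorem \ref{thm:criterion}-(2) hold for these dynamics.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:moments} and \ref{lem:cost}, for every pulse $v'$, every $x$ and every $t\ge0$,
\begin{equation}\label{margin}
\cQ_{tD^2\Phi(x)}(v')\ge c(v')\ge\tfrac12\|v'\|^2 .
\end{equation}
So $tD^2\Phi\in\cK$, and Lemma \ref{lem:model} gives (1).

For (2), replace $u$ in the dynamics by its projection onto $[-R,R]$, and keep the cost. The new problem has the same value as the constrained one, and it satisfies Assumption \ref{main}. In it, every pulse has $Z\equiv0$ and zero displacement. Thus $\cM$ is the identity, and by Theorem \ref{thm:convergence} the limit is the averaged value of the new problem. Each regime of the new problem has the same dynamics as a regime of \eqref{example}, at no smaller cost. So this averaged value is at least $t\Phi$. The regime $0$ gives equality.

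For (3), Theorem \ref{thm:convergence} and \eqref{trivial} give
\[
V(t,0)\le c(v)+\E V(t,\xi^v)\le c(v)+t\,\E\Phi(\xi^v)=c(v)-t .
\]
The last assertion follows from Theorem \ref{thm:criterion}.
\end{proof}

By Corollary \ref{cor:positive}, two is the smallest slow dimension in which averaging can fail. We finish by showing that the failure does not depend on the exact coefficients or on the degeneracy of the noise.

\begin{remark}
Fix $t>c(v)$. Perturb the linear coefficients of $(y,u)$ in $\sigma,f,g$ by at most $\delta$. By Lemma \ref{lem:stability}, this changes $\xi^{v'}$ by $O(\delta)\|v'\|$ in $L^2$ and changes $c(v')$ by $O(\delta)\|v'\|^2$. In view of \eqref{margin}, the function $t\Phi$ still violates (J) when $\delta$ is small. So (J) fails on a non-empty open set of linear systems.

Alternatively, add independent Brownian noises of intensity $\nu$ to $X_1$ and $X_2$, and one of intensity $\nu/\sqrt\epsilon$ to $Y$. It\^o's formula over one period gives $\tr\ov a\le K_0\ov a_{22}+K\nu^2$ for every regime. Since $K_0>1$, adding $O(\nu^2)$ to the entry $\ov a_{22}$ produces a matrix in $\Gamma$. Hence $\tr(\ov aD^2\Phi)\ge-K\nu^2$, and $\ov V(t,0)\ge-K\nu^2t^2$. The pulse $v$ followed by the regime $0$ gives $V(t,0)\le c(v)-t+K\nu^2(t+t^2)$. For small $\nu>0$, the system is non-degenerate and we still have $V(t,0)<\ov V(t,0)$.
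\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} O.~Alvarez and M.~Bardi. Viscosity solutions methods for singular perturbations in deterministic and stochastic control. \textit{SIAM J. Control Optim.}, 40:1159--1188, 2001/02.

\bibitem{AY} H.~Araki and S.~Yamagami. An inequality for Hilbert-Schmidt norm. \textit{Comm. Math. Phys.}, 81:89--96, 1981.

\bibitem{Banuelos} R.~Ba\~nuelos. The foundational inequalities of D.~L. Burkholder and some of their ramifications. arXiv:1012.4850, 2010.

\bibitem{BK} M.~Bardi and H.~Kouhkouh. Singular perturbations in stochastic optimal control with unbounded data. \textit{ESAIM Control Optim. Calc. Var.}, 29, 2023. arXiv:2208.00655.

\bibitem{BP} G.~Barles and B.~Perthame. Discontinuous solutions of deterministic optimal stopping time problems. \textit{RAIRO Mod\'el. Math. Anal. Num\'er.}, 21:557--579, 1987.

\bibitem{BG} V.~Borkar and V.~Gaitsgory. Averaging of singularly perturbed controlled stochastic differential equations. \textit{Appl. Math. Optim.}, 56:169--209, 2007.

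\bibitem{DL} F.~Da~Lio and O.~Ley. Uniqueness results for second-order Bellman-Isaacs equations under quadratic growth assumptions and applications. \textit{SIAM J. Control Optim.}, 45:74--106, 2006.

\bibitem{DMS} V.~Dragan, H.~Mukaidani and P.~Shi. The linear quadratic regulator problem for a class of controlled systems modeled by singularly perturbed It\^o differential equations. \textit{SIAM J. Control Optim.}, 50:448--470, 2012.

\bibitem{FMP} I.~Fonseca, S.~M\"uller and P.~Pedregal. Analysis of concentration and oscillation effects generated by gradients. \textit{SIAM J. Math. Anal.}, 29:736--756, 1998.

\bibitem{GTYZ} B.~Goldys, G.~Tessitore, J.~Yang and Z.~Zhou. Multiscale linear-quadratic stochastic optimal control with multiplicative noise. arXiv:2011.09238, 2020.

\bibitem{GT} G.~Guatteri and G.~Tessitore. Singular limit of BSDEs and optimal control of two scale stochastic systems in infinite dimensional spaces. \textit{Appl. Math. Optim.}, 83:1025--1051, 2021.

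\bibitem{Khas} R.~Z. Khasminskii. On the principle of averaging the It\^o's stochastic differential equations. \textit{Kybernetika}, 4:260--279, 1968.

\bibitem{Kristensen} J.~Kristensen. On the non-locality of quasiconvexity. \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 16:1--13, 1999.

\bibitem{Krylov} N.~V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \textit{Probab. Theory Related Fields}, 117:1--16, 2000.

\bibitem{Kushner} H.~J. Kushner. \textit{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}. Birkh\"auser, 1990.

\bibitem{Morrey} C.~B. Morrey. Quasi-convexity and the lower semicontinuity of multiple integrals. \textit{Pacific J. Math.}, 2:25--53, 1952.

\bibitem{Nisio} M.~Nisio. On a non-linear semi-group attached to stochastic optimal control. \textit{Publ. Res. Inst. Math. Sci.}, 12:513--537, 1976.

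\bibitem{Sverak} V.~\v{S}ver\'ak. Rank-one convexity does not imply quasiconvexity. \textit{Proc. Roy. Soc. Edinburgh Sect. A}, 120:185--189, 1992.

\bibitem{Sw} A.~\'{S}wi\k{e}ch. Singular perturbations and optimal control of stochastic systems in infinite dimension: HJB equations and viscosity solutions. \textit{ESAIM Control Optim. Calc. Var.}, 27, 2021.

\bibitem{Zhang} Q.~Zhang. Jump limits of continuous multiscale diffusions: Homogenization under heavy-tailed activity bursts. arXiv:2610.20302, 2026.

\end{thebibliography}

\end{document}
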